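# A Worst-Case Standard Quantum Limit for Predicting Continuous Variable Dynamics with Bounded-Energy Probes

Claude

*Autonomous unpublished manuscript*

## Abstract

The coefficients of a fixed-order continuous-variable (CV) Hamiltonian can be learned to precision $\epsilon$ in total evolution time $\mathcal O(1/\epsilon)$ with coherent probes. We show that this rate does not extend to the dynamics those coefficients generate. For one particle in a confining polynomial potential of degree eight with bounded coefficients, estimating the vacuum return probability at time one takes worst-case evolution time $\Theta(1/\epsilon^2)$ when the probes have bounded mean photon number. The lower bound allows adaptivity, quantum memory, controlled and backward evolution, and any finite number of calls. It persists when the coefficients are known in advance to any prescribed precision. The same result holds for cubic Hamiltonians on four modes, while quadratic Hamiltonians admit the Heisenberg rate. For order five on three modes, no protocol with a bounded number of calls learns the evolved vacuum to a fixed small trace distance throughout the class, even with unlimited probe energy.

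## 1. Introduction

A Hamiltonian is usually learned in order to predict what a device will do. In a fixed finite dimension, coefficient error $\epsilon$ gives prediction error $\mathcal O(\epsilon)$ at a fixed time. Heisenberg-limited learning therefore gives Heisenberg-limited prediction.

For CV systems, Huang, Zhang and Luo [1] introduced the Displacement-Random Unitary Transformation (D-RUT). It learns the coefficients of a general finite-order Hamiltonian, in first or second quantization, in time $\mathcal O(1/\epsilon)$. The learned model predicts the protocol's own signal in the limit of many Trotter steps. We ask whether any protocol can obtain the same rate for the undisturbed evolution. Our test case is the vacuum return probability

$$P(H)=\big|\langle \mathrm{vac}|e^{-iH}|\mathrm{vac}\rangle\big|^2 .$$

Repeating the experiment and counting returns estimates $P(H)$ in time $\mathcal O(1/\epsilon^2)$, the standard quantum limit (SQL). We prove that this is optimal in the worst case for bounded-energy probes.

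The reason is that a cubic term can carry part of the vacuum arbitrarily far in a fixed time. There, arbitrarily small coefficients decide what comes back. We use them to build a distant beam splitter with one input port that bounded-energy probes cannot reach. To such probes the closed system looks lossy, and estimating the loss is an SQL problem.

Our contributions are the following.

- **An SQL for one anharmonic oscillator.** For confining potentials of degree eight with bounded coefficients, bounded-energy probes learn the coefficients in time $\mathcal O(1/\epsilon)$ but need worst-case time $\Theta(1/\epsilon^2)$ for $P(H)$.
- **A sharp threshold in the order.** On four modes the same separation occurs at order three. It does not occur at order two, or for oscillators whose kinetic and leading coefficients are bounded away from zero.
- **No uniform learning of the evolved state.** At order five on three modes, no bounded number of calls suffices to learn $e^{-iH}|\mathrm{vac}\rangle$ to a small constant error, whatever the probe energy.

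These results are consistent with the coefficient guarantees of [1] and limit how far they can be extended. The hard instances have very small nonzero coefficients, and they reach very large photon numbers during a call.

## 2. Related Work

Heisenberg-limited coefficient learning was established for qubit lattices in [2] and for Bose–Hubbard models in [3]. Higher-order bosonic terms were treated by engineered dissipation [4] and by D-RUT [1]. These guarantees measure the error on coefficients.

The closest lower bounds are for amplitude estimation without inverse evolution. Tang and Wright [5] proved an $\Omega(1/\epsilon^2)$ query bound in large dimension. Escudero Gutiérrez, Lee and Zur [6] proved the evolution-time bound $\Omega(\min\{\epsilon^{-2},2^{n/2}/\epsilon\})$ on $n$ qubits, and report concurrent work by Allen, Caro, Chen, Gur and Lowe. These bounds use unstructured families whose size grows as $\epsilon\to0$, and they fail once inverses are available [7]. Our families have a fixed number of modes and parameters, and we allow inverses. In exchange, we bound the probe energy. The lower bounds of [8] address growth with system size, and that of [9] concerns arbitrary bosonic unitaries.

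Higher-order bosonic polynomials need not be essentially self-adjoint, and their dynamics can then depend on the truncation [10, 11]. Even essentially self-adjoint ones can produce infinite energy in finite time [12]. All our hard instances are essentially self-adjoint. Those on one mode are also bounded below, with discrete spectrum.

We borrow several ideas. Choosing dilations whose overlap has no first-order term is the standard route to the SQL in noisy metrology [13, 14]. Our contribution is to realize such dilations inside a fixed polynomial family. We also use the hybrid argument [15], Liouville–Green estimates [16], Koopman's unitary form of a classical flow [17], and dimension counting for quantum queries [18]. Section 7 adapts the classical observation that a one-parameter family of sinusoids has infinite VC dimension.

## 3. Preliminary

**Hamiltonians.** Set $\hbar=1$ and fix any coefficient bound $\Lambda>0$. Constants may depend on $\Lambda$. As in [1], write $\{x^jp^k\}_S=(x^jp^k+p^kx^j)/2$.

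Let $\mathcal H_{n,d}$ consist of the real linear combinations of products of these terms over $n$ modes that have total order at most $d$, have coefficients bounded by $\Lambda$, and are essentially self-adjoint on Schwartz space. A constant term is allowed. For even $d$, let $\mathcal A_d\subset\mathcal H_{1,d}$ be the confining oscillators

$$H=G_{0,2}\,p^2+\sum_{j=0}^d G_{j,0}\,x^j,\qquad G_{0,2}>0,\quad G_{d,0}>0 .$$

Let $\Omega$ be the vacuum wavefunction and $\hat N$ the total photon number. Put $R=(\hat N+1)^{1/2}$. The operator $R^{-1}$ is compact.

**Protocols.** A protocol makes at most $Q$ calls, where $Q$ is finite but otherwise arbitrary. A call applies $e^{-iHt}$ for a chosen $t\in\mathbb R$, optionally controlled by a qubit. Between calls the protocol may perform any $H$-independent operations and measurements, with unlimited quantum memory.

The protocol has *total evolution time* $T$ if $\sum|t|\le T$ in every run. It has *probe energy* $E$ if, conditional on the classical record so far, the modes entering each call satisfy $\langle\hat N+1\rangle\le E$. Outputs and ancillas are unconstrained.

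**A criterion for the SQL.** Define

$$\Delta_t(H,H')=\big\|R^{-1}\big(1-e^{iHt}e^{-iH't}\big)R^{-1}\big\| .$$

Let $G_*$ be a coefficient vector. A class has *hard pairs at* $G_*$ if there are $C,\epsilon_0>0$ with the following property. For all $0<\epsilon<\epsilon_0$ and $T,\delta>0$, the class contains $H,H'$ with coefficients within $\delta$ of $G_*$ such that

$$|P(H)-P(H')|>2\epsilon,\qquad \Delta_t(H,H')\le C\epsilon^2|t|+\delta\quad\text{for }|t|\le T. \tag{1}$$

**Lemma 3.1.** *Suppose a class has hard pairs at $G_*$, and let $\delta_0>0$ and $\epsilon<\epsilon_0$. Suppose a protocol with probe energy $E$ estimates $P(H)$ within $\epsilon$, with probability at least $2/3$, for every member whose coefficients are within $\delta_0$ of $G_*$. Then $T\ge 1/(40CE\epsilon^2)$.*

*Proof.* Take a pair satisfying (1) with $\delta=\min\{\delta_0,1/(40EQ)\}$. Purify the protocol, and pad it to $Q$ calls with zero-time calls on the vacuum. Call $j$ becomes $\exp(-iH\otimes\hat t_j)$, where $\hat t_j$ is a self-adjoint ancilla operator of norm at most $T$. The state $\Phi_j$ entering this call satisfies

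$$\|R\Phi_j\|^2\le E,\qquad \sum_j\big\||\hat t_j|^{1/2}R\Phi_j\big\|^2\le ET .$$

The same holds for the states $\Phi'_j$ under $H'$.

Put $B_j=(C\epsilon^2|\hat t_j|+\delta)^{1/2}R$. By (1) and the spectral theorem for $\hat t_j$, call $j$ changes the overlap of the two runs by at most $\|B_j\Phi_j\|\,\|B_j\Phi_j'\|$. The other operations preserve the overlap. By Cauchy–Schwarz, the final overlap is within $C\epsilon^2ET+\delta EQ$ of $1$.

The protocol distinguishes $H$ from $H'$, so the final states have trace distance at least $1/3$. Their overlap thus has modulus at most $\sqrt8/3<19/20$. Hence $C\epsilon^2ET\ge1/40$. ∎

The hard pair may depend on $\epsilon$, $T$, $E$ and $Q$. The resulting bound does not depend on $Q$.

## 4. Main Results

Our first result concerns a single particle in first quantization.

**Theorem 4.1.** *For the class $\mathcal A_8$ there are constants $c,\epsilon_0>0$ and a coefficient vector $G_*$ such that the following hold for $0<\epsilon<\epsilon_0$.*

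1. ***Standard quantum limit.*** *Any protocol with probe energy $E$ that estimates $P(H)$ within $\epsilon$, with probability at least $2/3$ for every $H$ in the class, has $T\ge c/(E\epsilon^2)$.*
2. ***Prior knowledge.*** *For every $\delta_0>0$, the same bound holds under the promise that all coefficients are within $\delta_0$ of $G_*$.*
3. ***Tightness in $\epsilon$.*** *Vacuum probes achieve $T=\mathcal O(1/\epsilon^2)$.*

The $p^2$ and $x^2$ coefficients of this $G_*$ are positive. The hard oscillators therefore have almost fixed mass and harmonic frequency, so the bounded frame mismatch assumed in [1] does not exclude them. With more modes, the order can be lowered to three.

**Theorem 4.2.** *The three statements of Theorem 4.1 also hold for the class $\mathcal H_{4,3}$.*

In both theorems, statement 3 follows by counting returns. Some restriction on probes is needed for statement 1, because amplitude estimation [7] takes time $\mathcal O(1/\epsilon)$ if backward evolution may be applied to arbitrary states. No such restriction is needed when the target is the whole evolved state.

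**Theorem 4.3.** *There is $\epsilon_1>0$ for which the following task is impossible with any finite bound $Q$ on the number of calls: for every $H\in\mathcal H_{3,5}$, output with probability at least $2/3$ a classical description of a state within trace distance $\epsilon_1$ of $e^{-iH}|\mathrm{vac}\rangle$. This holds without any bound on evolution time or probe energy.*

For comparison, we record what can be done in the same access model. The first part is the D-RUT guarantee of [1], and the second is a routine consequence. Appendix A verifies both.

**Proposition 4.4.** *Fix $n$, $d$ and $E>1$. Probe energy $E$ and time $\mathcal O(1/\epsilon)$ suffice for the following tasks, with error $\epsilon$ and success probability $2/3$.*

1. ***Coefficients.*** *Estimate all coefficients of $H\in\mathcal H_{n,d}$.*
2. ***Predictions in regular classes.*** *Estimate $P(H)$ and $e^{-iH}|\mathrm{vac}\rangle$, either on $\mathcal H_{n,2}$ or on the part of $\mathcal A_d$ where $G_{0,2},G_{d,0}\ge g_0$ for a fixed $g_0>0$.*

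Thus the order in Theorem 4.2 is the smallest possible.

*Table 1. Settings in which an $\Omega(1/\epsilon^2)$ bound for amplitude or probability estimation is proved.*

| Feature | [5] | [6] | Theorems 4.1 and 4.2 |
|---|---|---|---|
| Resource | queries | evolution time | evolution time |
| System size as $\epsilon\to0$ | grows | grows | one or four modes |
| Number of parameters | grows | grows | fixed |
| Inverse evolution allowed | no | no | yes |
| Probe states | arbitrary | arbitrary | bounded mean photon number |

## 5. A Hard Single-Mode Hamiltonian

The potential consists of a cubic slope at the origin, a distant barrier, and a much gentler cubic slope beyond it. The barrier acts as a beam splitter. A wave transmitted to the gentle slope does not return within the duration of the protocol. We first describe the limiting model and then state four lemmas, which are proved in Appendices B–D.

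### 5.1 Amplitudes at Infinity

Given a smooth function $k>0$ on an interval and a primitive $\vartheta$ of $k$, put

$$e^\pm=(2k)^{-1/2}e^{\pm i\vartheta},\qquad m=k^{1/2}(k^{-1/2})'' .$$

Then $(e^\pm)''+k^2e^\pm=me^\pm$ and $e^-(e^+)'-(e^-)'e^+=i$. Define the local amplitudes of a function $u$ by

$$(u,u')=\alpha^+\big(e^+,(e^+)'\big)+\alpha^-\big(e^-,(e^-)'\big).$$

If $-u''-k^2u=F$, differentiating the Wronskians gives

$$(\alpha^\pm)'=\pm i\,e^\mp(F+mu). \tag{2}$$

When $F=0$, the vector $\alpha=(\alpha^+,\alpha^-)$ therefore satisfies

$$|\alpha'|\le (|m|/k)\,|\alpha| . \tag{3}$$

For $\gamma>0$, let $M_\gamma=p^2-\gamma x^3$ on its maximal domain in $L^2(\mathbb R)$. Use $k=(\gamma x^3)^{1/2}$ and $\vartheta=\int_0^xk$. On $[1,\infty)$ the functions $e^\pm$ are square integrable and $m=\mathcal O(x^{-2})$.

By (2), the amplitudes of each $u\in D(M_\gamma)$ have limits $\alpha^\pm(u)$ at $+\infty$. These limits are continuous in the graph norm and vanish on Schwartz functions. By (3), they map the solutions of $u''+\gamma x^3u=0$ bijectively onto $\mathbb C^2$. The endpoint $-\infty$ is in the limit-point case, so integration by parts gives

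$$i\langle M_\gamma u,v\rangle-i\langle u,M_\gamma v\rangle=\overline{\alpha^-(u)}\,\alpha^-(v)-\overline{\alpha^+(u)}\,\alpha^+(v). \tag{4}$$

Thus $\alpha^+$ is the amplitude leaving for infinity, and $\alpha^-$ is the amplitude returning.

### 5.2 A Beam Splitter at Infinity

For $|r|<1$, let $K_{\gamma,r}$ be the restriction of $M_1\oplus M_\gamma$ to pairs $(u_1,u_2)$ with

$$\begin{pmatrix}\alpha^-(u_1)\\ \alpha^-(u_2)\end{pmatrix}=S_r\begin{pmatrix}\alpha^+(u_1)\\ \alpha^+(u_2)\end{pmatrix},\qquad S_r=\begin{pmatrix}r&\sqrt{1-|r|^2}\\ \sqrt{1-|r|^2}&-\bar r\end{pmatrix}. \tag{5}$$

This operator is self-adjoint, by (4) and the unitarity of $S_r$. Define $J_L(u_1,u_2)(x)=u_1(x)+u_2(L-x)$.

**Lemma 5.1 (Polynomial realization).** *Fix $\gamma>0$ and $0<|r|<1/\sqrt2$. There are real polynomials $V_L$ of degree eight, with positive leading coefficient, such that $V_L\to-x^3$ coefficientwise as $L\to\infty$ and*

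$$\big\|e^{-it(p^2+V_L)}J_L\Psi-J_Le^{-itK_{\gamma,r}}\Psi\big\|\to0$$

*for every $\Psi\in L^2\oplus L^2$, locally uniformly in $t$.*

### 5.3 The Lossy Limit

Let $A_r$ be the restriction of $M_1$ to $\alpha^-=r\alpha^+$. Appendix C shows that $W_r(t)=e^{-itA_r}$ is a contraction semigroup for $t\ge0$. For $\psi\in D(A_r)$, define the outgoing signal

$$f_{r,\psi}(t)=\alpha^+(W_r(t)\psi).$$

**Lemma 5.2 (Absorption).** *Let $\phi,\psi$ be Schwartz functions, and write $e^{-itK_{\gamma,r}}(\psi,0)=(u_1(t),u_2(t))$. As $\gamma\to0$, locally uniformly in $t\ge0$,*

$$\alpha^+(u_2(t))\to0,\qquad \alpha^+(u_1(t))\to f_{r,\psi}(t),\qquad \langle\phi,u_1(t)\rangle\to\langle\phi,W_r(t)\psi\rangle .$$

**Lemma 5.3 (Flux bound).** *There is an absolute constant $C$ such that*

$$\int_0^t|f_{r,\psi}|^2\le Ct\,\|R\psi\|^2$$

*for all $|r|\le1/\sqrt2$, all $t\ge0$ and all Schwartz $\psi$.*

**Lemma 5.4 (Sensitivity).** *Write $\Omega_a(x)=\Omega(x-a)$. For every $t_0>0$ there are $\tau\in(0,t_0]$, $a\in[-2,-1]$ and $\varphi\in\mathbb R$ such that, with $r(\theta)=e^{i\varphi}\cos\theta$, the smooth function*

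$$P_*(\theta)=|\langle\Omega_a,W_{r(\theta)}(\tau)\Omega_a\rangle|^2$$

*satisfies $P_*'(\pi/3)\ne0$.*

### 5.4 Proof of Theorem 4.1

Apply Lemma 5.4 with $t_0=\Lambda/13$. Let $G_*$ be the coefficient vector of $\tau(p^2-(x+a)^3)$. Its entries have modulus at most $12\Lambda/13$, and its $x^2$ coefficient is $-3a\tau>0$.

For small $\epsilon$, choose $h=\mathcal O(\epsilon)$ with $|P_*(\pi/3+h)-P_*(\pi/3)|\ge3\epsilon$. Set $r=r(\pi/3)$ and $r'=r(\pi/3+h)$. Let $H_L=p^2+V_L$ and $H_L'=p^2+\widetilde V_L$ be given by Lemma 5.1 for $r$ and $r'$, with the same $\gamma$.

Take Schwartz functions $\phi,\psi$, and put $\Psi(t)=e^{-itK_{\gamma,r}}(\phi,0)$ and $\Psi'(t)=e^{-itK_{\gamma,r'}}(\psi,0)$. We have $J_L(\psi,0)=\psi$, and $J_L^\dagger J_L\to1$ weakly. Lemma 5.1 therefore gives, locally uniformly in $t$,

$$\langle e^{-itH_L}\phi,e^{-itH_L'}\psi\rangle\to\langle\Psi(t),\Psi'(t)\rangle .$$

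Write $\boldsymbol\alpha^+\in\mathbb C^2$ for the pair of outgoing amplitudes. By (4) and (5),

$$\frac{d}{dt}\langle\Psi,\Psi'\rangle=\big\langle\boldsymbol\alpha^+(\Psi),(S_r^\dagger S_{r'}-1)\,\boldsymbol\alpha^+(\Psi')\big\rangle .$$

As $\gamma\to0$, the second component of each vector vanishes by Lemma 5.2. Only the entry $(S_r^\dagger S_{r'})_{11}=\cos h$ remains. Hence, locally uniformly in $t\ge0$,

$$\lim_{\gamma\to0}\lim_{L\to\infty}\big\langle\phi,(1-e^{itH_L}e^{-itH_L'})\psi\big\rangle=(1-\cos h)\int_0^t\overline{f_{r,\phi}}\,f_{r',\psi}. \tag{6}$$

By Lemma 5.3, the right side has modulus at most $Ch^2t\,\|R\phi\|\|R\psi\|$. So the overlap changes at second order in $h$, although $P_*$ changes at first order.

To pass to the norm, let $\Pi$ project onto the first $n_0$ Fock states. For any $X$ with $\|X\|\le2$,

$$\|R^{-1}XR^{-1}\|\le\|\Pi R^{-1}XR^{-1}\Pi\|+4/\sqrt{n_0}.$$

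Only finitely many matrix elements occur on the right. Given $T,\delta'>0$, choose $n_0$ large, then $\gamma$ small, then $L$ large. Equation (6) yields

$$\Delta_t(H_L,H_L')\le Ch^2|t|+\delta'\qquad\text{for }|t|\le\tau T.$$

Negative times are covered by complex conjugation, which commutes with $H_L$, $H_L'$ and $R$.

Finally, set

$$H=\tau\big(p^2+V_L(x+a)\big),\qquad H'=\tau\big(p^2+\widetilde V_L(x+a)\big).$$

Translation by $a$ changes $\|R\psi\|$ by at most a constant factor. Taking $\delta'$ to be a small multiple of $\delta$ gives the second inequality in (1).

By Lemmas 5.1 and 5.2, $P(H)$ and $P(H')$ tend to $P_*(\pi/3)$ and $P_*(\pi/3+h)$ in the same iterated limit. This gives the first inequality in (1). For large $L$, both Hamiltonians lie in $\mathcal A_8$ and have coefficients within $\delta$ of $G_*$. Lemma 3.1 completes the proof. ∎

## 6. Hard Multi-Mode Hamiltonians of Order Three

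We now prove Theorem 4.2. Here the dynamics is exactly solvable, and a rapidly oscillating phase replaces the beam splitter.

### 6.1 The Construction

Let $v$ be a real polynomial vector field whose flow $q\mapsto q(t)$ is complete on an invariant open set of full measure. For a real polynomial $U$, consider

$$H[v,U]=\tfrac12\sum_j(v_jp_j+p_jv_j)+U .$$

Let $\mathcal T(t)$ be the unitary transport along the flow, so that

$$(\mathcal T(t)^\dagger f)(q)=|\det\partial_qq(t)|^{1/2}f(q(t)).$$

The method of characteristics gives

$$e^{-itH[v,U]}=\mathcal T(t)\exp\Big(-i\int_0^tU(q(s))\,ds\Big). \tag{7}$$

Indeed, the right side is a strongly continuous unitary group. It preserves the smooth functions with compact support in the invariant set, and its generator acts on them as $H[v,U]$. These functions therefore form a core [19, Theorem VIII.10]. In particular, $H[v,U]$ is essentially self-adjoint on Schwartz space.

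Use coordinates $q=(x,y_1,y_2,w)$ and write $y=y_1+iy_2$. For $0<\lambda\le1$, define $v_\lambda$ by

$$\dot x=x^2-\lambda^2|y|^2,\qquad \dot y=(2x+iw)y,\qquad \dot w=xw .$$

The variable $\zeta=x+i\lambda|y|$ obeys $\dot\zeta=\zeta^2$. Consequently

$$\zeta(t)=\frac{\zeta}{1-t\zeta},\qquad |y(t)|=\frac{|y|}{|1-t\zeta|^2},\qquad w(t)=\frac{w}{|1-t\zeta|}. \tag{8}$$

The flow is thus complete on $\{y\ne0\}$. For $0<a\le1/2$, put

$$H_{\lambda,a}=H[v_\lambda,\,a\lambda y_1].$$

This Hamiltonian has order three and coefficients bounded by $2$. With $\tau=\Lambda/2$, we have $\tau H_{\lambda,a}\in\mathcal H_{4,3}$. Its coefficients converge as $\lambda\to0$ to a vector $G_*$ independent of $a$. By (7),

$$e^{-itH_{\lambda,a}}=\mathcal T_\lambda(t)\,e^{-iag_{\lambda,t}},\qquad g_{\lambda,t}(q)=\lambda\int_0^ty_1(s)\,ds .$$

### 6.2 Averaging the Phase

Let $J_j$ denote the Bessel functions, and put $\rho(q)=\pi/\cosh(\pi w/(2x))$.

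**Lemma 6.1.** *Along any sequence with $\lambda\to0$ and $t\to t_*$, and for every real $a$,*

$$e^{-iag_{\lambda,t}}\to J_0\big(a\rho\,\mathbf 1_{t_*x>1}\big)\quad\text{in the weak-}*\text{ topology of }L^\infty(\mathbb R^4).$$

*Proof.* Fix $q$ with $x\ne0$, $y\ne0$ and $t_*x\ne1$. Write $1/\zeta=s_0-i\eta$. Then $s_0\to1/x$, $\eta\to0^+$ and $s_0/\eta=x/(\lambda|y|)$.

Substitute $s=s_0+\eta\sinh u$ in (8). With $\nu=w/|\zeta|$, this gives

$$\lambda|y(s)|\,ds=\frac{du}{\cosh u},\qquad w(s)\,ds=\nu\,du .$$

Since $\arg y(s)$ has derivative $w(s)$,

$$g_{\lambda,t}=\int_{u_0}^{u_t}\frac{\cos(\arg y+\nu(u-u_0))}{\cosh u}\,du,\qquad u_s=\operatorname{arsinh}\frac{s-s_0}{\eta}.$$

If $t_*x<1$, both endpoints tend to the same infinity, so $g_{\lambda,t}\to0$. If $t_*x>1$, they tend to opposite infinities. Use $\nu=w/|x|+\mathcal O(\lambda^2)$ and $\int_{\mathbb R} e^{i\nu u}\,du/\cosh u=\pi/\cosh(\pi\nu/2)$. For almost every $q$ we obtain

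$$g_{\lambda,t}=\mathbf 1_{t_*x>1}\operatorname{sgn}(x)\,\rho\cos\chi_\lambda+o(1),\qquad \chi_\lambda=\arg y+\frac wx\log\frac{2|x|}{\lambda|y|}.$$

By dominated convergence, the $o(1)$ term does not affect the weak-$*$ limit. The expansion $e^{-iz\cos\chi}=\sum_j(-i)^jJ_j(z)e^{ij\chi}$ converges uniformly for real $|z|\le|a|\pi$. Each term with $j\ne0$ tends to zero weak-$*$, by the Riemann–Lebesgue lemma in the variable $w$. ∎

### 6.3 Proof of Theorem 4.2

**Step 1: The overlap changes at second order.** For $a'=a+h$,

$$e^{itH_{\lambda,a}}e^{-itH_{\lambda,a'}}=e^{-ihg_{\lambda,t}}.$$

As quadratic forms,

$$0\le1-J_0(h\rho\mathbf 1_{tx>1})\le\frac{\pi^2h^2}{4}|t||x|\le\frac{\pi^2h^2}{4}|t|R^2 .$$

Lemma 6.1 gives weak convergence of the multiplication operators. Multiplying on both sides by the compact operator $R^{-1}$ turns this into norm convergence. The lemma applies along every convergent sequence of times, so

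$$\Delta_t(H_{\lambda,a},H_{\lambda,a'})\le\frac{\pi^2h^2}{4}|t|+o(1)$$

as $\lambda\to0$, uniformly on bounded time intervals.

**Step 2: The return probability changes at first order.** Since $\operatorname{div}v_\lambda=7x$,

$$\mathcal T_\lambda(\tau)^\dagger\Omega=|1-\tau\zeta|^{-7/2}\,\Omega(q(\tau)).$$

The vacuum depends on $y$ only through $|y|$. By (8), this function converges almost everywhere to a strictly positive function $\Omega_\tau$.

Its product with $\Omega$ converges in $L^1$ by Vitali's theorem, because the integral of that product over any set $B$ is at most $\|\mathbf 1_B\Omega\|$. Lemma 6.1 now gives

$$\langle\Omega,e^{-i\tau H_{\lambda,a}}\Omega\rangle\to A(a):=\int\Omega_\tau\,\Omega\;J_0(a\rho\mathbf 1_{\tau x>1})\,dq .$$

On $(0,\pi/2]$ we have $J_0>0$ and $J_0'<0$. Hence $A(1/4)>0$ and $A'(1/4)<0$.

For small $\epsilon$, choose $h=\mathcal O(\epsilon)$ with $A(1/4)^2-A(1/4+h)^2\ge3\epsilon$. For sufficiently small $\lambda$, the pair $\tau H_{\lambda,1/4}$, $\tau H_{\lambda,1/4+h}$ satisfies (1) and has coefficients within $\delta$ of $G_*$. Lemma 3.1 completes the proof. ∎

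## 7. Learning the Evolved State

We prove Theorem 4.3 by encoding arbitrarily many independent signs in one small parameter.

**Step 1: The family.** Use two modes with positions $x,y\in\mathbb R$, and a third with annihilation operator $b$. Fix a positive integer $\mu$ and put $\hat m=(b-\mu)^\dagger(b-\mu)$. Define

$$H_\lambda=\{x^2p_x\}_S+2x\{yp_y\}_S+y-\lambda^2(\hat m+\pi)\,y^2p_x .$$

On the eigenspace $\hat m=m$ this has the form $H[v,y]$, with

$$v=(x^2-\lambda_m^2y^2,\;2xy),\qquad \lambda_m=\lambda\sqrt{m+\pi}.$$

The variable $\zeta=x+i\lambda_my$ again obeys $\dot\zeta=\zeta^2$. The core argument of Section 6.1 applies to finite sums over these eigenspaces, whose eigenvectors are Schwartz functions. Thus $\tau H_\lambda\in\mathcal H_{3,5}$ for $\tau=\Lambda/2$ and all small $\lambda>0$.

Fix $t$ and $m$, and let $\lambda\to0$. The transport converges strongly to the unitary transport by

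$$(x,y)\mapsto\Big(\frac{x}{1-tx},\frac{y}{(1-tx)^2}\Big).$$

Indeed, on test functions it converges almost everywhere with constant norm. Since $(\log\zeta)^{\boldsymbol\cdot}=\zeta$, the phase in (7) is, almost everywhere,

$$\int_0^ty(s)\,ds=-\frac{\operatorname{Arg}(1-t\zeta)}{\lambda_m}=\frac{ty}{1-tx}+\mathbf 1_{tx>1}\operatorname{sgn}(ty)\frac{\pi}{\lambda_m}+o(1). \tag{9}$$

**Step 2: Every sign pattern occurs.** The numbers $(m+\pi)^{-1/2}$ are linearly independent over $\mathbb Q$. To see this, suppose a finite relation has rational coefficients $c_m$. The product of $\sum_m\pm c_m(m+X)^{-1/2}$ over all choices of signs is a rational function over $\mathbb Q$. It vanishes at the transcendental number $\pi$, so it vanishes identically. But it is unbounded near $X=-m$ unless $c_m=0$.

Fix signs $s_m\in\{\pm1\}$. Kronecker's theorem and a diagonal argument give a sequence $\lambda\to0$ along which $e^{i\pi/\lambda_m}\to s_m$ for every $m$. By (9), along this sequence and for every $t$,

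$$e^{-itH_\lambda}\to U_s(t)=U_+(t)\big(\mathbf 1_{tx<1}+\mathbf 1_{tx>1}\,s_{\hat m}\big)\quad\text{strongly}. \tag{10}$$

Here $U_+(t)$ is a unitary that does not depend on $s$.

**Step 3: Counting.** Let only the $\mu$ signs with $\mu^2\le m<\mu^2+\mu$ vary, and set the rest to $1$. In the vacuum, $\hat m$ is Poisson with mean $\mu^2$. By Stirling's formula, its probabilities $w_m$ in this window are at least $c_0/\mu$, for an absolute constant $c_0>0$.

Let $p_0\in(0,1/2)$ be the vacuum probability of $x>1/\tau$. The states $\psi_s=U_s(\tau)\Omega$ satisfy

$$\langle\psi_s,\psi_{s'}\rangle=1-2p_0\sum_{m:\,s_m\ne s_m'}w_m .$$

Greedy packing and Hoeffding's inequality give at least $e^{\mu/8}$ patterns at pairwise Hamming distance at least $\mu/4$. Their states have pairwise trace distance at least $5\epsilon_1:=\sqrt{p_0c_0/2}$. This constant is independent of $\mu$.

Suppose a protocol with $Q$ calls achieves error $\epsilon_1$. By (10) and dominated convergence, each purified call converges strongly. The final state therefore converges to a unit vector $\Phi_s$. On $\Phi_s$, the output lies within $2\epsilon_1$ of $\psi_s$ with probability at least $2/3$. These events are disjoint across the packing.

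Each limiting call is affine in the signs, so $\Phi_s$ is a vector-valued polynomial of degree at most $Q$ in $\mu$ variables. All the $\Phi_s$ thus lie in a subspace of dimension at most $(\mu+1)^Q$. The probabilities of the disjoint events, each evaluated in its own state, sum to at most this dimension. Hence

$$\tfrac23\,e^{\mu/8}\le(\mu+1)^Q,$$

which fails for large $\mu$. ∎

## 8. Conclusion

A fixed order and bounded coefficients suffice for Heisenberg-limited coefficient learning. They do not suffice for Heisenberg-limited prediction with bounded-energy probes, already for one confining oscillator or at order three. A guarantee about the dynamics needs a further hypothesis, such as the uniform confinement in Proposition 4.4.

We have not determined whether the SQL holds for $\mathcal A_4$ or $\mathcal A_6$, or for cubic Hamiltonians on fewer than four modes. We also do not claim that the factor $1/E$ in the lower bound is optimal.

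## Impact Statement

This work is theoretical. It shows that an accurate fit of a polynomial model does not by itself certify the model's predictions, which is relevant to the calibration of bosonic devices.

## Appendix A. Proof of Proposition 4.4

**Coefficients.** The response $C(\beta)=\langle\beta|H|\beta\rangle$ is a polynomial of degree at most $d$. A fixed linear map recovers the coefficients of $H$ from its values at finitely many points with $|\beta|^2\le E-1$.

Apply $\ell$ calls of duration $t/\ell$, all controlled by one qubit and each acting on a fresh copy of $|\beta\rangle$. The qubit's coherence is multiplied by $\langle\beta|e^{-iHt/\ell}|\beta\rangle^\ell$. This is exactly the $\ell$-step D-RUT signal averaged over its independent angles, because phase averaging keeps only the Fock-diagonal part of each step. By the spectral theorem,

$$\big|\langle\beta|e^{-iHt/\ell}|\beta\rangle^\ell-e^{-iC(\beta)t}\big|\le\frac{t^2\,\|H|\beta\rangle\|^2}{2\ell}.$$

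Taking $\ell=\mathcal O(1+t^2)$ makes this a small constant, uniformly on the class. Robust phase estimation [20] estimates a bounded frequency to error $\epsilon$ in total time $\mathcal O(1/\epsilon)$ when its signals have a sufficiently small constant bias. This proves the first part.

**Predictions.** By Duhamel's formula,

$$\|(e^{-iH}-e^{-iH'})\Omega\|\le\sup_{0\le s\le1}\|(H-H')e^{-isH}\Omega\| .$$

We show that the right side is at most a constant times the coefficient distance. For quadratic $H$, the quadratures evolve by uniformly bounded affine maps, and the claim follows.

For $H=gp^2+V$ and Schwartz $\psi$,

$$\|H\psi\|^2=g^2\|p^2\psi\|^2+\|V\psi\|^2+2g\langle p\psi,Vp\psi\rangle-g\langle\psi,V''\psi\rangle .$$

On the stated subclass, $V\ge-C$ and $V^2-gV''\ge cx^{2d}-C$ uniformly. Together with $\|p\psi\|^2\le\|p^2\psi\|\|\psi\|$, this gives

$$\|p^2\psi\|+\|x^d\psi\|\le C(\|H\psi\|+\|\psi\|).$$

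The estimate extends to $D(H)$, and its right side is conserved by the evolution. This proves the claim. It now suffices to output the prediction of any member of the subclass that agrees with the estimated coefficients to within their error. ∎

## Appendix B. Proof of Lemma 5.1

### B.1 The Barrier

For $s>0$, consider $u''+(\xi^2+s)u=0$ with $k=(\xi^2+s)^{1/2}$ and $\vartheta=\int_0^\xi k$. By (3), the amplitudes have limits at $\pm\infty$.

Let $\Sigma_s$ map the incoming amplitudes $(\alpha^+(-\infty),\alpha^-(+\infty))$ to the outgoing ones $(\alpha^-(-\infty),\alpha^+(+\infty))$. It is unitary because $|\alpha^+|^2-|\alpha^-|^2$ is conserved. The exact reflection probability for this parabolic barrier is [21]

$$|(\Sigma_s)_{11}|^2=\frac1{1+e^{\pi s}}.$$

Choose $s$ so that this equals $|r|^2$. Choose $D=\operatorname{diag}(e^{i\varphi_1},e^{i\varphi_2})$ so that the first row of $D\Sigma_sD$ is $(r,\sqrt{1-|r|^2})$. Parity makes $\Sigma_s$ symmetric. Symmetry and unitarity then force

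$$D\Sigma_sD=S_r. \tag{11}$$

### B.2 The Potential

Put

$$b_0=\frac1{1+\sqrt\gamma},\qquad \omega=\big(b_0(1-b_0)^3L\big)^{1/2},\qquad \sigma^2=\frac s\omega .$$

For parameters $b\to b_0$ and $c\to1$ to be chosen, set $B=bL$ and

$$V_L(x)=-c^2x^3\Big(1-\frac xL\Big)^3\,\frac{(x-B)^2+\sigma^2}{B^2}. \tag{12}$$

This polynomial has degree eight and positive leading coefficient. Coefficientwise,

$$V_L(x)\to-x^3,\qquad V_L(L-x)\to-\gamma x^3,\qquad -\omega^{-1}V_L(B+\xi/\sqrt\omega)\to\xi^2+s. \tag{13}$$

On $(0,L)$, let $k=\sqrt{-V_L}>0$. We choose $b$ and $c$ so that

$$\int_0^Bk\equiv\varphi_1,\qquad\int_B^Lk\equiv\varphi_2\pmod{2\pi}. \tag{14}$$

These integrals equal $cL^{5/2}F_{j,L}(b)$. The continuous functions $F_{j,L}$ converge uniformly near $b_0$ to

$$F_1(b)=\frac1b\int_0^b(y-y^2)^{3/2}(b-y)\,dy,\qquad F_2(b)=\frac1b\int_b^1(y-y^2)^{3/2}(y-b)\,dy .$$

The ratio $F_1/F_2$ is strictly increasing. Pick targets congruent to $\varphi_j$ and within $2\pi$ of $L^{5/2}F_j(b_0)$. By the intermediate value theorem, some $b\to b_0$ matches the ratio of the targets. Some $c\to1$ then matches their size. This proves (14).

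### B.3 Matching Zero-Energy Solutions

Let $\operatorname{dist}(x)$ be the distance from $x$ to the nearest complex zero of $V_L$. The function $k'/k$ is half the sum of $1/(x-z)$ over these zeros, and $m=\frac14(k'/k)^2-\frac12(k'/k)'$. Hence $|m|\le C/\operatorname{dist}^2$.

Write $d_B=((x-B)^2+\sigma^2)^{1/2}$. Up to constants independent of $L$, formula (12) gives the following sizes.

| Region | $\operatorname{dist}$ | $k$ |
|---|---|---|
| $(0,B/2]$ | $x$ | $x^{3/2}$ |
| $[B/2,(B+L)/2]$ | $d_B$ | $\omega d_B$ |
| $[(B+L)/2,L)$ | $L-x$ | $(L-x)^{3/2}$ |

For fixed $X\ge1$, let $I_X=[X,B-X/\sqrt\omega]\cup[B+X/\sqrt\omega,L-X]$. For large $L$, integration gives

$$\int_{I_X}\frac{|m|}k\le\frac C{X^2},\qquad\int_1^{L-1}\frac{|m|}k\le C,\qquad\int_X^{L-X}\frac1k\le C\Big(\frac1{\sqrt X}+\frac{\log L}\omega\Big). \tag{15}$$

Let $u_1''+x^3u_1=0$ and $u_2''+\gamma x^3u_2=0$, with amplitudes satisfying (5). Let $u_L$ solve $-u_L''+V_Lu_L=0$ with the Cauchy data of $u_1$ at $x=1$. By (13), $u_L\to u_1$ in $C^1_{\rm loc}$. We claim that also

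$$u_L(L-\cdot)\to u_2\quad\text{in }C^1_{\rm loc}. \tag{16}$$

Use the phase $\int_B^xk$. By (3) and (15), the amplitude transfer matrix across each component of $I_X$ is $1+\mathcal O(X^{-2})$. Across the interval between them, it converges by (13) to the transfer matrix of the parabolic barrier on $[-X,X]$. That matrix is within $\mathcal O(X^{-2})$ of its limit as $X\to\infty$.

Now change to the phase $\int_0^xk$ on the left and $\int_x^Lk$ on the right. By (14), the limiting relation becomes $D^{-1}\boldsymbol\alpha^-=\Sigma_sD\boldsymbol\alpha^+$. By (11), this is (5). Since $(S_r)_{12}\ne0$, it determines the amplitudes on the right from those on the left.

The local amplitudes of $u_L(L-\cdot)$ and $u_2$ at $X$ therefore differ by $\mathcal O(X^{-2})+o(1)$. The transfer from $X$ back to $1$ converges as $L\to\infty$ and is bounded uniformly in $X$. Letting $L\to\infty$ and then $X\to\infty$ proves (16).

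### B.4 Convergence of the Dynamics

Write $K=K_{\gamma,r}$ and $H_L=p^2+V_L$. Let $\chi$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$.

Each minimal cubic operator is limit point at $-\infty$ and limit circle at $+\infty$, so it has deficiency indices $(1,1)$ [19, Appendix to X.1]. A core for $K$ is therefore spanned by $C_c^\infty\oplus C_c^\infty$ and the pairs $(\chi u_1,\chi u_2)$ with $u_1,u_2$ as in B.3. For each $\Psi$ in this core we construct $\Psi_L\in C_c^\infty$ with

$$\|\Psi_L-J_L\Psi\|+\|H_L\Psi_L-J_LK\Psi\|\to0. \tag{17}$$

For $\Psi\in C_c^\infty\oplus C_c^\infty$, take $\Psi_L=J_L\Psi$ and use (13).

For $\Psi=(\chi u_1,\chi u_2)$, take $\Psi_L(x)=\chi(x)\chi(L-x)u_L(x)$. Both $H_L\Psi_L$ and $J_LK\Psi$ are supported in $[0,1]\cup[L-1,L]$, where B.3 gives convergence. Moreover, (3) and (15) give $|u_L|^2\le C/k$ on $[1,L-1]$. By the last estimate in (15), the mass of $u_L$ on $[X,L-X]$ is $\mathcal O(X^{-1/2})+o(1)$. The tails of $u_1$ and $u_2$ beyond $X$ are also small. Together with local convergence at both ends, this proves (17).

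Since $\|J_L\|\le\sqrt2$ and $K\mp i$ maps the core onto a dense set, (17) implies

$$(H_L\mp i)^{-1}J_L-J_L(K\mp i)^{-1}\to0\quad\text{strongly}.$$

The functions $f\in C_0(\mathbb R)$ for which $f(H_L)J_L-J_Lf(K)\to0$ strongly form a closed algebra. By Stone–Weierstrass, it is all of $C_0(\mathbb R)$.

Apply this to $f_t(z)=e^{-itz}/(z-i)$, which is a compact family for $t$ in a compact interval. This proves the lemma for $\Psi\in D(K)$, and then for all $\Psi$ by density. ∎

## Appendix C. Proofs of Lemmas 5.2 and 5.3

### C.1 The Semigroup

For $\operatorname{Im}z>0$, the kernel of $M_1-z$ is one-dimensional. By (4), its elements satisfy

$$|\alpha^-(u)|^2-|\alpha^+(u)|^2=2\operatorname{Im}z\,\|u\|^2 .$$

Let $u_z$ be the element with $\alpha^-(u_z)=1$, and put $\Theta(z)=\alpha^+(u_z)$. Then $|\Theta(z)|<1$.

The operator $M_1-z$ is onto, because $M_1$ has self-adjoint restrictions. Since $1-r\Theta(z)\ne0$, adding a multiple of $u_z$ enforces the boundary condition of $A_r$. So $A_r-z$ is onto. By (4), $-iA_r$ is dissipative, and the Lumer–Phillips theorem gives the contraction semigroup $W_r$.

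Solving for the multiple of $u_z$ gives

$$(A_r-z)^{-1}\psi=(A_0-z)^{-1}\psi+\frac{r\,\alpha^+\big((A_0-z)^{-1}\psi\big)}{1-r\Theta(z)}\,u_z. \tag{18}$$

For $\psi\in D(A_r)$, equation (4) also gives

$$(1-|r|^2)\int_0^t|f_{r,\psi}|^2=\|\psi\|^2-\|W_r(t)\psi\|^2. \tag{19}$$

### C.2 Decay of $\Theta$

We show that $\Theta(iy)\to0$ as $y\to\infty$. On the whole real line, let $k_y=(x^3+iy)^{1/2}$ take values in the first quadrant. Put

$$e_y=k_y^{-1/2}e^{-i\int_0^xk_y},\qquad m_y=k_y^{1/2}(k_y^{-1/2})'' .$$

The function $u=e_yg$ solves $u''+k_y^2u=0$ if

$$g(x)=1-\int_{-\infty}^x\frac{e^{2i\int_{x'}^xk_y}-1}{2ik_y(x')}\,m_y(x')\,g(x')\,dx' .$$

The exponential has modulus at most one. Rescaling $x$ by $y^{1/3}$ gives $\int_{\mathbb R}|m_y/k_y|=Cy^{-5/6}$. Iterating the integral equation therefore gives a solution with

$$|g-1|\le\eta_y:=e^{Cy^{-5/6}}-1 .$$

The function $e_y$ decays superexponentially at $-\infty$. At $+\infty$, the difference $k_y-x^{3/2}$ is integrable, so $e_y/e^-$ tends to a constant $c_y\ne0$. Thus $u$ is square integrable and proportional to $u_{iy}$.

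As $x\to+\infty$,

$$u/e^-=\alpha^-(u)+\alpha^+(u)e^{2i\vartheta}+o(1),\qquad\vartheta\to\infty .$$

The circle with centre $\alpha^-(u)$ and radius $|\alpha^+(u)|$ therefore lies in the disc with centre $c_y$ and radius $\eta_y|c_y|$. For large $y$, this gives $|\Theta(iy)|\le\eta_y/(1-\eta_y)\to0$.

### C.3 Proof of Lemma 5.2

For Schwartz $\psi$ we have $K_{\gamma,r}^j(\psi,0)=(M_1^j\psi,0)$. So $u_1(t)$ is bounded and Lipschitz in the graph norm of $M_1$, uniformly in $\gamma$. Hence $\alpha^\pm(u_1(t))$ and $\langle\phi,u_1(t)\rangle$ are uniformly bounded and Lipschitz. So are $\alpha^\pm(u_2(t))$, which by (5) are fixed linear combinations of $\alpha^\pm(u_1(t))$.

By Arzelà–Ascoli and uniqueness of Laplace transforms, it suffices to prove convergence of the transforms. For $z=iy$ with $y>0$, let

$$(v_1,v_2)=(K_{\gamma,r}-z)^{-1}(\psi,0)=i\int_0^\infty e^{izt}(u_1(t),u_2(t))\,dt .$$

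The integral converges in graph norm, so the amplitudes of $v_1$ and $v_2$ are bounded uniformly in $\gamma$.

We have $M_\gamma v_2=zv_2$. The dilation $x\mapsto\gamma^{1/5}x$ identifies $M_\gamma$ with $\gamma^{2/5}M_1$ and preserves the ratio of the amplitudes. By C.2,

$$\alpha^+(v_2)=\Theta(\gamma^{-2/5}z)\,\alpha^-(v_2)\to0 .$$

The first row of (5) now gives

$$v_1-(A_r-z)^{-1}\psi=\frac{\sqrt{1-|r|^2}\;\alpha^+(v_2)}{1-r\Theta(z)}\,u_z\to0$$

in graph norm. Since $(A_r-z)^{-1}=i\int_0^\infty e^{izt}W_r(t)\,dt$, all three transforms converge as claimed. ∎

### C.4 Proof of Lemma 5.3

For $t\ge1$, use (19). For $0<t<1$, put $F=\max\{1-t\hat N,0\}$.

In the Fock basis, $M_1$ has bandwidth three and entries of size $\mathcal O((j+1)^{3/2})$ in row $j$. The diagonal of $F$ is $t$-Lipschitz and vanishes beyond $1/t$. Thus $\|[M_1,F]\|\le Ct^{-1/2}$. By (4), this matrix computation is valid on all of $D(M_1)$, because Fock states have zero amplitudes at infinity.

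Let $v(s)=(1-F)W_r(s)\psi$. It has the same amplitudes as $W_r(s)\psi$ and satisfies

$$\dot v=-iA_rv+g,\qquad\|g(s)\|\le G:=Ct^{-1/2}\|\psi\| .$$

Duhamel's formula gives $\|v(s)\|\le\|v(0)\|+sG$. By (4),

$$\frac d{ds}\|v\|^2=-(1-|r|^2)|f_{r,\psi}|^2+2\operatorname{Re}\langle v,g\rangle .$$

Integrating over $[0,t]$ yields

$$(1-|r|^2)\int_0^t|f_{r,\psi}|^2\le(\|v(0)\|+tG)^2 .$$

Finally, $0\le1-F\le(t\hat N)^{1/2}$ gives $\|v(0)\|\le\sqrt t\,\|R\psi\|$, and $tG\le C\sqrt t\,\|R\psi\|$. ∎

## Appendix D. Proof of Lemma 5.4

**Some Gaussian reaches infinity by time $t_0/2$.** By (19), the map $\psi\mapsto f_{0,\psi}$ extends to a contraction from $L^2(\mathbb R)$ to $L^2[0,t_0/2]$. It is nonzero, because $D(A_0)$ contains a vector with $\alpha^+\ne0$, whose signal is continuous and nonzero at time $0$.

The functions $\Omega_a$ with $a\in[-2,-1]$ span a dense subspace. Indeed, a vector orthogonal to all of them has a Gaussian convolution that is entire and vanishes on an interval, so the vector is zero. We can therefore fix $a$ such that $f=f_{0,\Omega_a}$ is not identically zero on $[0,t_0/2]$.

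**The reflected wave changes the return amplitude.** By (18) and the formula $W_r(t)=\lim_{j}(1+itA_r/j)^{-j}$, the amplitude

$$\langle\Omega_a,W_r(t)\Omega_a\rangle=\sum_{j\ge0}c_j(t)\,r^j$$

is holomorphic in $|r|<1$ and bounded by one. By Cauchy's formula, $c_1$ is bounded and continuous in $t$.

Write $\hat f(z)=\int_0^\infty e^{izt}f(t)\,dt$ and $v=(A_0-z)^{-1}\Omega_a$. Then $\alpha^+(v)=i\hat f(z)$ and $\alpha^-(v)=0$. Apply (4) to $\overline{u_z}$ and $v$, using $\alpha^+(\overline{u_z})=1$ and the fact that $\Omega_a$ is real. This gives $\alpha^+(v)=i\langle\Omega_a,u_z\rangle$, so $\langle\Omega_a,u_z\rangle=\hat f(z)$.

Differentiating (18) at $r=0$ now gives $\hat c_1=\hat f^{\,2}$, that is,

$$c_1(t)=\int_0^tf(s)f(t-s)\,ds .$$

Titchmarsh's theorem [22] states that if the convolution of two integrable functions vanishes on $[0,t_0]$, then they vanish almost everywhere on initial intervals whose lengths sum to at least $t_0$. Hence $c_1(\tau)\ne0$ for some $\tau\in(0,t_0]$.

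**The probability changes in a radial direction.** The mean of $|\langle\Omega_a,W_r(\tau)\Omega_a\rangle|^2$ over the circle $|r|=\varrho$ is $\sum_j|c_j(\tau)|^2\varrho^{2j}$. Its derivative at $\varrho=1/2$ is positive. So the radial derivative is nonzero at $r=e^{i\varphi}/2$ for some $\varphi$. Since $\cos(\pi/3)=1/2$ and $\sin(\pi/3)\ne0$, this gives $P_*'(\pi/3)\ne0$. ∎
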